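\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm I}

\title{Error Transfer without Integration:\\
A Short Proof for Few-Step Flow-Map Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow-map student generates with a long-range map, but it can be trained
through two local errors: a consistency residual of size $\epsilon_c$ and a
velocity mismatch of size $\epsilon_v$. The main theorem of FlowMap-OPD bounds
the error of a jump of length $h$ by $h\epsilon_c+(h+Mh^2/2)\epsilon_v$, where
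$M$ controls the Jacobian of the map. Its proof, like the closest earlier
arguments, first represents the error vector as an integral and then estimates
that integral. We prove the theorem directly, with the same constants and
weaker regularity assumptions. One scalar function has slope at most
$\epsilon_c+\epsilon_v$, and comparing its two endpoint values gives the bound.
The proof uses only the chain rule and the scalar mean value theorem. Its
ingredients are classical, and the saving is in steps and prerequisites. We
also show that the theorem implies the mean value inequality in return, and that
its constants are optimal for smooth MeanFlow students.
\end{abstract}

\section{Introduction}\label{sec:intro}

Few-step generators such as MeanFlow and consistency
models~\cite{geng2025,song2023} replace the numerical solution of an ODE by a
learned map between distant times. Li, Wan, and Zhu~\cite{li2026} distill a
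teacher into such a generator without regressing on the teacher's map. Their
method, FlowMap-OPD, fits the teacher's velocity and penalizes disagreement
between the student's map and the student's velocity. Their Theorem~1 justifies
this choice: when both errors are small along a teacher trajectory, the student
lands close to the end of that trajectory.

The existing proof is already short. It forms a residual of the student
relative to the teacher, shows that the map error is the integral of this
residual, and bounds the integral. The integral formula also appears in earlier
work~\cite{zhang2026,luan2026}. It determines the entire error vector, although
the theorem asks only for an upper bound on its length. This raises two
questions: \emph{does the theorem need a formula for the error, and what
remains once that formula is removed?}

No formula is needed. We follow the student's prediction along the teacher
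trajectory, as earlier proofs do, but keep only its component in the direction
of the final error. Subtracting one quadratic term cancels the growth allowed
by the Jacobian hypothesis. The resulting real function has slope at most
$\epsilon_c+\epsilon_v$, and the theorem says exactly that it rises by at most
$h(\epsilon_c+\epsilon_v)$. Projection and comparison with a scalar majorant
are textbook devices~\cite{rudin1976,dieudonne1969}; here they take the place
of the whole integral argument.

Our contributions are as follows:
\begin{itemize}
\item \textbf{A proof without integration} (Section~\ref{sec:transfer},
Supp.~\ref{app:proof}). Three displayed lines give the full theorem. No
auxiliary residual is formed, and no derivative has to be continuous or
integrable.
\item \textbf{A converse and optimal constants} (Section~\ref{sec:limits}).
The theorem implies the elementary inequality used in our last line, and its
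bound cannot be lowered for any choice of parameters.
\end{itemize}

\section{Background}\label{sec:background}
We keep the notation of~\cite{li2026}. States lie in $\R^d$ with the Euclidean
norm, superscripts $\theta$ and $T$ mark student and teacher, and time
decreases during generation.

\paragraph{Maps and velocities.}
The teacher map $\psi^T$ is the flow of a velocity $v^T$. The teacher
trajectory from a state $x$ at time $t$ is therefore
\begin{equation}
 x_q=\psi^T_{t\to q}(x),\qquad \frac{dx_q}{dq}=v^T(x_q,q),\qquad x_t=x.
 \label{eq:trajectory}
\end{equation}
The student has a velocity $v^\theta$ and maps $\psi^\theta_{q\to r}$ for
$r\leq q$, with $\psi^\theta_{r\to r}$ the identity. These maps need not form a
flow. A MeanFlow student~\cite{geng2025} derives both objects from one average
velocity, through $\psi^\theta_{q\to r}(y)=y-(q-r)v^\theta_{q\to r}(y)$ and
$v^\theta(y,q)=v^\theta_{q\to q}(y)$. Our proof does not use this
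parameterization.

\paragraph{The two local errors.}
The source consistency residual and the velocity error are
\begin{equation}
 \begin{aligned}
 c^\theta(y,q,r)&=-\partial_q\psi^\theta_{q\to r}(y)
       -\bigl(J_x\psi^\theta_{q\to r}(y)\bigr)v^\theta(y,q),\\
 e^\theta(y,q)&=v^\theta(y,q)-v^T(y,q),
 \end{aligned}
 \label{eq:errors}
\end{equation}
where $J_x$ is the Jacobian in the state variable.

\paragraph{Regularity.}
We need the student map to be differentiable at the points of the one
trajectory under consideration and continuous at its endpoint.
Assumption~\ref{ass:regularity} states this precisely. It follows from the
standing regularity assumption of~\cite[Supp.~E.1]{li2026}, which asks for
continuously differentiable maps and locally Lipschitz velocities.

\section{Error Transfer from One Scalar Function}\label{sec:transfer}

The following is Theorem~1 of~\cite{li2026}, with its quantitative hypotheses
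and conclusion unchanged.

\begin{theorem}[Error transfer; Li, Wan, and Zhu]\label{thm:main}
Let $h=t-r>0$, let $x_q$ be the trajectory in Eq.~\eqref{eq:trajectory}, and
let Assumption~\ref{ass:regularity} hold. Suppose that, whenever $r<q\leq t$,
\begin{equation}
 \|c^\theta(x_q,q,r)\|\leq\epsilon_c,\qquad
 \|e^\theta(x_q,q)\|\leq\epsilon_v,\qquad
 \|J_x\psi^\theta_{q\to r}(x_q)-\Id\|_{\mathrm{op}}\leq M(q-r).
 \label{eq:hypotheses}
\end{equation}
Then
\begin{equation}
 \|\psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)\|
 \leq h\epsilon_c+\bigl(h+Mh^2/2\bigr)\epsilon_v.
 \label{eq:bound}
\end{equation}
\end{theorem}

The point $\psi^\theta_{q\to r}(x_q)$ is the student's prediction of $x_r$ from
time $q$, and it is correct at $q=r$. In any fixed direction it moves at rate
at most $\epsilon_c+\epsilon_v+M\epsilon_v(q-r)$. The last term is the slope of
$\tfrac12M\epsilon_v(q-r)^2$, so subtracting this quadratic leaves a constant
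bound on the slope. Supp.~\ref{app:proof} gives the complete proof.

For comparison, the proof in~\cite[Supp.~E.2]{li2026} passes through the
identity
\begin{equation}
 \psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)
 =-\int_r^tR^{T,\theta}(x_q,q,r)\,dq,
 \qquad R^{T,\theta}=c^\theta+(J_x\psi^\theta)e^\theta,
 \label{eq:integral}
\end{equation}
after deriving $R^{T,\theta}$ in average-velocity coordinates. The shortest
alternative we know from existing work obtains the identity in map coordinates,
as FlowConsist~\cite[Theorem~3]{zhang2026} does, and then estimates it as
in~\cite{li2026}. Table~\ref{tab:steps} compares both with our proof.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
Ingredient & FlowMap-OPD & Via FlowConsist & This paper\\
\midrule
Chain rule along the teacher trajectory & yes & yes & yes\\
Pointwise bound from Eq.~\eqref{eq:hypotheses} & yes & yes & yes\\
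Residuals in average-velocity coordinates & yes & no & no\\
Fundamental theorem of calculus, up to $q=r$ & yes & yes & no\\
Norm inequality for vector integrals & yes & yes & no\\
Projection and scalar mean value theorem & implicit & implicit & explicit\\
\bottomrule
\end{tabular}
\caption{\textbf{The scalar proof uses a subset of the earlier ingredients.}
``Implicit'' means used in the standard proofs of the two preceding rows.}
\label{tab:steps}
\end{table}

\textbf{Integration is removed without adding a tool.} The standard proof of
the fundamental theorem of calculus applies the mean value theorem on every
cell of a partition~\cite[Theorem~6.21]{rudin1976}. The standard proof of the
norm inequality for integrals takes an inner product with the integral
itself~\cite[Theorem~6.25]{rudin1976}. We use each of these devices once,
directly on the error.

\textbf{The endpoint requires only continuity.} The student map is assumed
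differentiable only for $q>r$. Eq.~\eqref{eq:integral} thus involves a limit of
integrals over $[r+\delta,t]$, or an extension of the residual to $q=r$. The
mean value theorem uses only the value of the function at $r$.

\section{A Converse and Optimal Constants}\label{sec:limits}

Two examples delimit what further changes can achieve. Neither is used in the
proof of Theorem~\ref{thm:main}. The first concerns the one analytic step that
remains after the chain rule.

\begin{proposition}[Converse]\label{prop:converse}
The case $\epsilon_c=M=0$ of Theorem~\ref{thm:main} implies the mean value
inequality: if $f:[r,t]\to\R^d$ is differentiable and $\|f'\|\leq L$, then
$\|f(t)-f(r)\|\leq L(t-r)$.
\end{proposition}

Every proof of the theorem therefore also proves that a bound on a derivative
bounds an increment. The second example shows that keeping a single direction
loses nothing in the worst case.

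\begin{proposition}[Optimal constants]\label{prop:sharp}
Fix $r<t$ and $\epsilon_c,\epsilon_v,M\geq0$. For every integer $n\geq1$, there
are a smooth teacher, a smooth MeanFlow student, and a state $x\in\R$ that
satisfy Eq.~\eqref{eq:hypotheses} and
\[
 |\psi^\theta_{t\to r}(x)-\psi^T_{t\to r}(x)|
 \geq h\epsilon_c+\bigl(h+Mh^2/2\bigr)\epsilon_v-\epsilon_c/n.
\]
\end{proposition}

Tying the velocity to the diagonal of the map, as MeanFlow does, thus permits
no better bound. Both constructions are in Supp.~\ref{app:examples}.

\section{Related Work}\label{sec:related}

\paragraph{Error bounds for flow maps.}
Theorem~\ref{thm:main} and the decomposition
$c^\theta+(J_x\psi^\theta)e^\theta$ are taken from
FlowMap-OPD~\cite{li2026}. Flow Map Matching bounds the Wasserstein error of a
learned map by its Eulerian residual~\cite{boffi2024}, and its self-distillation
sequel combines velocity and consistency losses in one
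bound~\cite{boffi2025}. FlowConsist and SnapFlow express the map error as an
integrated residual~\cite{zhang2026,luan2026}. Recent analyses of stop-gradient
training also integrate along trajectories~\cite{shen2026,wang2026}. We take
differentiation along the trajectory from this literature and omit the
integration.

\paragraph{Perturbation formulas and mean value inequalities.}
When the student is an exact flow, Eq.~\eqref{eq:integral} is the
Alekseev--Gr\"obner formula~\cite{alekseev1961}; see
also~\cite[Section~I.14]{hairer1993}. Projecting a curve onto its total
displacement is the proof of the vector mean value inequality
in~\cite[Theorem~5.19]{rudin1976}. Comparison with a nonlinear scalar majorant
appears in~\cite[(8.5.1)]{dieudonne1969}. Our auxiliary function combines these
last two ideas, and we write out the argument without invoking either result.

\section{Conclusion}\label{sec:conclusion}
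The error-transfer theorem of FlowMap-OPD is a slope bound for one real
function. This view gives its optimal constants using differential calculus
alone. \textbf{Limitations.} The simplification is modest, because the
original proof is short. It shares its central derivative with that proof, and
an integral proof in map coordinates can be written in about the same space if
the integration theorems are taken for granted. Eq.~\eqref{eq:integral} also
remains useful for the separate population-loss bound
of~\cite[Supp.~E.5]{li2026}, which we do not treat.

\appendix
\section{Proofs}\label{app:proofs}
We first prove Theorem~\ref{thm:main} from Eqs.~\eqref{eq:trajectory}
and~\eqref{eq:errors}, and then verify the two examples of
Section~\ref{sec:limits}.

\subsection{The error-transfer bound}\label{app:proof}

\begin{assumption}[Regularity along one trajectory]\label{ass:regularity}
The curve $x_q$ solves Eq.~\eqref{eq:trajectory} on $[r,t]$. The map
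$(y,q)\mapsto\psi^\theta_{q\to r}(y)$ is differentiable at $(x_q,q)$ for
$q\in(r,t]$, and it is continuous at $(x_r,r)$, where its value is $x_r$.
Limits and derivatives at the ends of $[r,t]$ are one-sided in time.
\end{assumption}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\psi^T_{t\to r}(x)=x_r$, the error is $\psi^\theta_{t\to r}(x)-x_r$.
Let $u$ be a unit vector in its direction (any unit vector if it is zero), and
define the continuous function
\[
 g(q)=\bigl\langle u,\psi^\theta_{q\to r}(x_q)\bigr\rangle
       -\tfrac12M\epsilon_v(q-r)^2,\qquad q\in[r,t].
\]
For $q\in(r,t]$, write $J=J_x\psi^\theta_{q\to r}(x_q)$. By the chain rule and
Eq.~\eqref{eq:errors}, the derivative of $\psi^\theta_{q\to r}(x_q)$ is
$\partial_q\psi^\theta_{q\to r}+Jv^T=-c^\theta-Je^\theta$, with all terms
evaluated at $(x_q,q)$. Eq.~\eqref{eq:hypotheses} gives
$\|c^\theta\|\leq\epsilon_c$ and $\|Je^\theta\|\leq(1+M(q-r))\epsilon_v$, so
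\[
 g'(q)=-\langle u,c^\theta+Je^\theta\rangle-M\epsilon_v(q-r)
 \leq\epsilon_c+\epsilon_v.
\]
By the mean value theorem,
\[
 \|\psi^\theta_{t\to r}(x)-x_r\|-\tfrac12Mh^2\epsilon_v
 =g(t)-g(r)\leq h(\epsilon_c+\epsilon_v).\qedhere
\]
\end{proof}

\paragraph{The scalar step.}
The last line uses only this fact: a real function $g$ that is continuous on
$[r,t]$ and has $g'\leq k$ on $(r,t]$ satisfies $g(t)-g(r)\leq kh$. For
completeness, we recall why. For $\kappa>k$, the function $g(q)-\kappa q$ has a
negative derivative at each point of $(r,t]$, so it takes larger values just to
the left of that point. Its maximum on $[r,t]$ is therefore attained at $r$.
Hence $g(t)-g(r)\leq\kappa h$ for every $\kappa>k$.

\subsection{The two examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Set $v^T=0$, $v^\theta(y,q)=f'(q)$, and
$\psi^\theta_{q\to s}(y)=y+f(s)-f(q)$. Assumption~\ref{ass:regularity} holds,
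and $J_x\psi^\theta=\Id$. Eq.~\eqref{eq:errors} gives
$c^\theta=f'(q)-f'(q)=0$ and $e^\theta=f'(q)$. The map error is $f(r)-f(t)$, so
Eq.~\eqref{eq:bound} with $\epsilon_c=M=0$ and $\epsilon_v=L$ is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $d=1$, $v^T=0$, and $x=0$, so that $x_q=0$ throughout. With $\tau=q-s$
and $a_n(\tau)=\tau-(1-\exp(-n\tau))/n$, define
\[
 \psi^\theta_{q\to s}(y)
 =(1+M\tau)y-\epsilon_v\bigl(\tau+M\tau^2/2\bigr)-\epsilon_c\,a_n(\tau).
\]
The function $a_n$ is analytic and has a double zero at $0$. The average
velocity
\[
 v^\theta_{q\to s}(y)=\frac{y-\psi^\theta_{q\to s}(y)}{\tau}
 =-My+\epsilon_v(1+M\tau/2)+\epsilon_c\,\frac{a_n(\tau)}{\tau}
\]
thus extends smoothly to $\tau=0$, with diagonal
$v^\theta(y,q)=\epsilon_v-My$. At $y=0$ and $s=r$ we have
$e^\theta=\epsilon_v$, $J_x\psi^\theta_{q\to r}=1+M\tau$, and
\[
 c^\theta=\epsilon_v(1+M\tau)+\epsilon_c\,a_n'(\tau)-(1+M\tau)\epsilon_v
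 =\epsilon_c\bigl(1-\exp(-n\tau)\bigr)\in[0,\epsilon_c].
\]
This verifies Eq.~\eqref{eq:hypotheses}. Since $a_n(h)\geq0$, the error is
$|\psi^\theta_{t\to r}(0)|=(h+Mh^2/2)\epsilon_v+\epsilon_c\,a_n(h)$, and
$a_n(h)\geq h-1/n$ gives the stated lower bound.
\end{proof}

\end{document}
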